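# Joint maximum likelihood infers no new ancestors below a sharp threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Joint maximum likelihood estimates a phylogeny together with the sequences at its internal nodes. On a small tree with long branches it can return a degenerate answer, in which every ancestral sequence is a copy of an observed one. Additional taxa carry additional information about ancestors, so one might expect this problem to disappear on large trees. We determine when it can.

Consider the binary symmetric model, in the limit of infinite-length sequences, on binary trees whose internal branches have fidelity at most $\theta$ and whose pendant branches have fidelity at most $a$. If $2\theta^4<1$ and $a$ is below a constant depending only on $\theta$, then for every number of taxa joint inference copies all ancestors from the tips and returns a minimum spanning tree. If $2\theta^4\ge 1$, new ancestors can appear for every $a$, and the least number of taxa needed is of order $a^{-2/\log_2(2\theta^2)}$. The critical branch length is half the Kesten–Stigum length. Between the two lengths, deep ancestors can be reconstructed from the data, yet joint inference proposes none.

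## Introduction

Joint maximum likelihood, also called ancestral maximum likelihood, treats ancestral sequences as parameters to be optimized along with the tree. It goes back to Barry and Hartigan [1987] and is used as a fast approximation by Sagulenko et al. [2018]. It is not consistent. Shaw and Matsen [2017] and Shaw et al. [2019] study four-taxon trees with long branches, and find that the two ancestral sequences are often estimated to be identical. Mossel et al. [2009, Proposition 5] prove that if the tip states are close enough to independent, then every estimated ancestor equals a tip. How close is close enough depends on the number of taxa.

These results leave room for the usual remedy for long branches, which is to sample more taxa. On a star tree under a symmetric model, the joint estimate of the root sequence becomes exact as the number of taxa grows [Ho and Susko, 2022]. On a complete binary tree above the Kesten–Stigum threshold, the tips retain information about the root at every depth, however noisily they are observed [Janson and Mossel, 2004]. How many taxa, then, does joint inference need before it proposes even one sequence that was not in its input?

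We answer this question up to constant factors for trees with long pendant branches. As the internal branches lengthen, the required number of taxa grows from the second to the fourth power of the inverse pendant fidelity. Beyond $(\log 2)/8\approx0.087$ substitutions per site on internal branches, no number of taxa is enough. The main tool is an inequality that limits how well any tree of ancestral sequences can fit weakly correlated tips.

## Phylogenetic maximum likelihood

We use the binary symmetric model with states $\pm1$ and a uniform root state, on an unrooted binary tree with $m\ge3$ tips. A branch of *fidelity* $\theta_e$ changes the state with probability $(1-\theta_e)/2$ and has length $-\frac12\log\theta_e$. The tip states $Y=(Y_1,\dots,Y_m)$ have correlations $c_{ij}=\mathbb E[Y_iY_j]$, equal to the product of the fidelities on the path from $i$ to $j$.

The generating tree has topology $\tau^*$, internal fidelities in $(0,1]$ and pendant fidelities in $(0,1)$. Let $\mathcal T(\theta,a)$ be the set of generating trees, of any size and shape, with internal fidelities at most $\theta$ and pendant fidelities at most $a$.

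### Two outcomes of joint inference

Given an alignment $\mathbf Y$ with $n$ independent columns $\mathbf y_s$, joint inference maximizes

$$L_n(\tau,t;\mathbf Y,\mathbf H)=\prod_{s=1}^n\Pr(\mathbf y_s,\mathbf h_s\mid\tau,t)\tag{1}$$

over the ancestral states $\mathbf H=[\mathbf h_1,\dots,\mathbf h_n]$ and the vector $t$ of fidelities in $[0,1]$. The binary topology $\tau$ may be optimized too, or fixed at $\tau^*$. All of our results hold in both settings.

A *Chow–Liu tree* is a minimum spanning tree of the tips for the distances $-\log c_{ij}$ [Chow and Liu, 1968].

**Definition.** A generating tree *collapses* if, almost surely for all large $n$, contracting the fidelity-one branches of any maximizer of (1) gives a Chow–Liu tree. In particular, every ancestral sequence then equals a tip sequence. A generating tree *yields a new ancestor* if, almost surely for all large $n$, every maximizer has an ancestral sequence different from all tip sequences.

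## Collapse of joint inference

This section states the results. The proofs are in the Appendix.

### A criterion for collapse

For a set $K$ of at least two tips, let $\lambda(K)$ be the largest eigenvalue of $(c_{ij})_{i,j\in K}$, and let

$$B(K)=\sum_{i\in K}\ \max_{j\in K\setminus\{i\}}c_{ij}^2 .$$

The first quantity measures the signal available to a common ancestor of $K$. The second measures the signal available from joining each tip to its nearest neighbor.

**Theorem 1.** *Let $\varepsilon=10^{-8}$. If $\lambda(K)\le1+\varepsilon$ for every $K$ with $B(K)\le2/\varepsilon$, then the generating tree collapses.*

The constant does not depend on $m$, and nothing is required of sets with large $B(K)$. Both the total dependence among the tips and the top eigenvalue of their correlation matrix may therefore be arbitrarily large.

### Below the threshold

**Theorem 2.** *If $2\theta^4<1$, there is an $a>0$ such that every tree in $\mathcal T(\theta,a)$ collapses.*

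In particular, there is an absolute constant such that any tree whose branches are all longer than that constant collapses, whatever its size.

Collapse sets some of the long pendant branches to length zero, but it does little harm to the topology. Some Chow–Liu tree is always a contraction of $\tau^*$ (Lemma 2). If the $c_{ij}$ are distinct, the Chow–Liu tree is unique, so every branch of positive estimated length defines a true split.

### At and above the threshold

**Theorem 3.** *Let $\theta\le1$ satisfy $2\theta^4\ge1$, and put $\kappa=2/\log_2(2\theta^2)\in[2,4]$. There are constants $C_1,C_2>0$, depending only on $\theta$, such that for every $0<a<1$:*

*(i) every tree in $\mathcal T(\theta,a)$ with at most $C_1a^{-\kappa}$ tips collapses;*

*(ii) some tree in $\mathcal T(\theta,a)$ with at most $C_2a^{-\kappa}$ tips yields a new ancestor.*

To see where the fourth power comes from, take a balanced tree of depth $D$ and put $s=a^2(2\theta^2)^D$. A consensus sequence gains log-likelihood of order $s$ per site, and costs $\log2$ because it is one more sequence to explain. A spanning tree needs no new sequence, and gains an amount of order $2^Da^4=s^2(2\theta^4)^{-D}$ from pairs of nearby tips. When $2\theta^4<1$, the spanning tree is far ahead by the time the consensus has paid for itself. Theorem 2 shows that no other arrangement of ancestors does better.

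### Ancestors on long branches

The construction for Theorem 3(ii) uses a large multifurcation. Multifurcations are the only way to attach a long branch to a new ancestor, whatever the data.

**Theorem 4.** *Take any alignment and any maximizer of (1) on any binary topology. If the three branches at an internal node all have fidelity less than $1$, then they all have fidelity greater than $3/5$. The constant $3/5$ cannot be increased.*

## Discussion

With arbitrarily noisy tips, root reconstruction on a complete binary tree is possible when $2\theta^2>1$ and impossible when $2\theta^2<1$ [Janson and Mossel, 2004]. For joint inference, the threshold for proposing any ancestor is $2\theta^4=1$. For internal branch lengths between about $0.087$ and $0.173$ and long enough pendant branches, large trees carry information about deep ancestors, but the joint likelihood prefers to describe the tips as descended from one another.

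The closest earlier result is that of Mossel et al. [2009]. They fix $m$, treat independent tips by an entropy argument, and extend to nearby distributions by continuity. Theorem 2 removes the dependence on $m$ wherever this is possible, and Theorem 3 gives its exact order everywhere else. The entropy form of the objective is due to Addario-Berry et al. [2004], and its interpretation as a Steiner tree problem to Alon et al. [2010].

Shaw and Matsen [2017] also report a long-branch region in which a wrong quartet is strictly preferred. Their equation (9) uses joint probabilities where their equation (6) calls for conditional ones, so it contains an extra marginal log-likelihood term. Our results concern (1) itself, for which the true topology attains the limiting maximum when all branches are long enough.

The threshold and the exponent are sharp, but our constants are not, and the pendant lengths they require are much longer than those in real data. The Example in the Appendix shows that $a$ in Theorem 2 must be below $0.72$; we do not know its best value. Theorem 3(ii) shows that new ancestors appear, but not that they are accurate. Finally, we treat only global maximizers under the binary symmetric model. Models with more states, and the local optima found by alternating maximization, remain to be studied.

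## References

L. Addario-Berry, B. Chor, M. Hallett, J. Lagergren, A. Panconesi, and T. Wareham. Ancestral maximum likelihood of evolutionary trees is hard. *J. Bioinform. Comput. Biol.*, 2:257–271, 2004.

N. Alon, B. Chor, F. Pardi, and A. Rapoport. Approximate maximum parsimony and ancestral maximum likelihood. *IEEE/ACM Trans. Comput. Biol. Bioinform.*, 7:183–187, 2010.

D. Barry and J. A. Hartigan. Statistical analysis of hominoid molecular evolution. *Statist. Sci.*, 2:191–207, 1987.

M. J. Choi, V. Y. F. Tan, A. Anandkumar, and A. S. Willsky. Learning latent tree graphical models. *J. Mach. Learn. Res.*, 12:1771–1812, 2011.

C. K. Chow and C. N. Liu. Approximating discrete probability distributions with dependence trees. *IEEE Trans. Inform. Theory*, 14:462–467, 1968.

C. M. Fortuin, P. W. Kasteleyn, and J. Ginibre. Correlation inequalities on some partially ordered sets. *Comm. Math. Phys.*, 22:89–103, 1971.

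L. S. T. Ho and E. Susko. Ancestral state reconstruction with large numbers of sequences and edge-length estimation. *J. Math. Biol.*, 84, 2022. arXiv:2104.00151.

S. Janson and E. Mossel. Robust reconstruction on trees is determined by the second eigenvalue. *Ann. Probab.*, 32:2630–2649, 2004.

E. Mossel, S. Roch, and M. Steel. Shrinkage effect in ancestral maximum likelihood. *IEEE/ACM Trans. Comput. Biol. Bioinform.*, 6:126–133, 2009. arXiv:0802.0914.

C. M. Newman. Inequalities for Ising models and field theories which obey the Lee–Yang theorem. *Comm. Math. Phys.*, 41:1–9, 1975.

C. M. Newman. Normal fluctuations and the FKG inequalities. *Comm. Math. Phys.*, 74:119–128, 1980.

T. Pupko, I. Pe'er, R. Shamir, and D. Graur. A fast algorithm for joint reconstruction of ancestral amino acid sequences. *Mol. Biol. Evol.*, 17:890–896, 2000.

P. Sagulenko, V. Puller, and R. A. Neher. TreeTime: maximum-likelihood phylodynamic analysis. *Virus Evol.*, 4:vex042, 2018.

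D. A. Shaw and F. A. Matsen IV. Joint maximum-likelihood of phylogenies and ancestral states is not consistent. Preprint, 2017.

D. A. Shaw, V. C. Dinh, and F. A. Matsen IV. Joint maximum likelihood of phylogeny and ancestral states is not consistent. *Mol. Biol. Evol.*, 36:2352–2357, 2019.

## Appendix

### Steiner tree formulation

Let $h(p)=-p\log p-(1-p)\log(1-p)$ for $p\le1/2$, and $h(p)=\log2$ for $p\ge1/2$. For $\pm1$-valued functions $U,V$ of $Y$, define

$$d(U,V)=h\big(\Pr(U\ne V)\big)=\log2-I(r),\qquad r=\max(\mathbb E[UV],0),$$

where

$$I(r)=\sum_{l\ge1}\frac{r^{2l}}{2l(2l-1)},\qquad I'(r)=\operatorname{artanh}r,\qquad I(1)=\log 2.$$

Every site pattern has positive probability, and $h$ is concave and nondecreasing, so $d$ is a metric. The series gives $r^2/2\le I(r)\le r^2/2+(\log2-\frac12)r^4$. Since $\log2-\frac12>\frac14\log2$,

$$\frac{d(U,V)}{\log2}\ \ge\ 1-r^2+\tfrac14r^2(1-r^2).\tag{2}$$

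A *labeled tree* is a finite tree in which each node $v$ carries a $\pm1$-valued function $f_v$ of $Y$, and $m$ distinguished nodes, the tips, carry $Y_1,\dots,Y_m$. Tips need not be leaves. The other nodes are *Steiner nodes*. The *cost* of the tree is the sum of $d(f_u,f_v)$ over its edges. For an edge $e=uv$ we write $r_e=\max(\mathbb E[f_uf_v],0)$.

A *rule* is a labeled tree on a binary topology whose leaves are the tips. Any labeled tree can be made into a rule without raising its cost. First delete Steiner leaves and suppress Steiner nodes of degree two. Then use edges of cost zero to make the tips leaves and to resolve nodes of high degree. An optimal rule is therefore optimal among all labeled trees.

The cost $d(Y_i,Y_j)$ decreases strictly with $c_{ij}$, so the cheapest spanning trees of the tips are the Chow–Liu trees. Call their cost $d_{\rm CL}$.

**Lemma 1.** *Let the topology be either free or fixed at $\tau^*$. If contracting the zero-cost edges of every optimal rule gives a Chow–Liu tree, then the generating tree collapses. If some rule costs less than $d_{\rm CL}$, then the generating tree yields a new ancestor.*

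*Proof.* This is the reduction of Mossel et al. [2009], with attention to ties. Apply a rule to every column and optimize $t$. The unique optimal fidelities are the empirical values of $r_e$, and $-\frac1n\log L_n$ equals $\log 2$ plus the empirical cost. There are finitely many rules. Hence, almost surely for all large $n$, every pattern occurs and every empirically optimal rule is optimal.

Let $(\tau,t,\mathbf H)$ maximize (1). For each pattern, choose one column showing it, and use that column's ancestral states to define a rule $f$. Every column of $\mathbf H$ maximizes its own factor in (1), so $f$ attains the same likelihood with the same $t$. Thus $f$ is optimal, and $t_{uv}=1$ exactly when $f_u=f_v$. Since $L_n>0$, the sequences at the two ends of such an edge agree. This proves the first claim.

If every ancestral sequence equals a tip sequence, then every $f_v$ is some $Y_i$. Identifying nodes with equal labels gives a connected graph on the tips, so $f$ costs at least $d_{\rm CL}$. This proves the second claim. □

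The next fact is the surrogate-node construction of Choi et al. [2011].

**Lemma 2.** *Some rule on $\tau^*$ contracts to a Chow–Liu tree.*

*Proof.* Let $\delta$ be path length in the generating tree. Label each node by its nearest tip, breaking ties by smallest index. The nodes with a given label are connected, so contraction gives a spanning tree of the tips. Let $uv$ lie on the true path from $i$ to $j$, with $u$ on the side of $i$, and let its ends have nearest tips $k\ne l$. Then

$$\delta(k,l)\le\delta(k,u)+\delta(u,v)+\delta(v,l)\le\delta(i,j).$$

So no edge on the spanning-tree path from $i$ to $j$ is longer than $\delta(i,j)$. This property characterizes minimum spanning trees. □

### Example

For three tips and fixed fidelities, the best ancestral state is a weighted vote. It suffices to consider the majority and the three copies. If all generating fidelities equal $a$ and $q=(1-a^2)/4$, the majority costs $3h(q)$ and a copy costs $2h(2q)$. At $a=0.71$ these are $1.1243$ and $1.1201$, so the tree collapses. At $a=0.72$ they are $1.1032$ and $1.1040$, so it yields a new ancestor.

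### Correlation bounds

After contracting branches of fidelity one, the generating model is a ferromagnetic Ising model with no external field. We use two published facts about such models.

- Any two coordinatewise nondecreasing functions of $Y$ have nonnegative covariance [Fortuin et al., 1971].
- If $S=\sum_i x_iY_i$ with all $x_i\ge0$, then $\mathbb E e^{sS}\le\exp(s^2\,\mathbb E[S^2]/2)$ for every real $s$ [Newman, 1975].

The following lemma is the main tool. For one Steiner node and independent tips it reduces to Bessel's inequality. Its proof combines the dynamic program for joint reconstruction [Pupko et al., 2000] with a covariance comparison of Newman [1980].

**Lemma 3.** *Let $P$ be a subtree of a labeled tree. Suppose it has $N\ge1$ Steiner nodes and a set $K$ of tips, each of which is a leaf of $P$. Write $r_i$ for the value of $r_e$ on the edge of $P$ at tip $i$. Then*

$$\sum_{e\in P}r_e^2\ \le\ N+\sum_{i,j\in K,\ i\ne j}r_ir_jc_{ij}.$$

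*Proof.* Root $P$ at a Steiner node. Let $r_v$ be the value on the edge above $v$, with $r_v=0$ at the root. For a tip put $z_i=r_iY_i$. For a Steiner node $v$, let $M_v$ be the sum of $z_u$ over its children $u$, and let $z_v$ be $M_v$ clipped to $[-r_v,r_v]$. For $\sigma'=\pm1$,

$$\max_{\sigma=\pm1}\sigma(M_v+r_v\sigma')=\max(|M_v|,r_v)+z_v\sigma'.$$

Maximizing over the Steiner states from the leaves upward gives, for every site pattern,

$$\sum_{e=uv}r_ef_uf_v\ \le\ \sum_{v\text{ Steiner}}\max(|M_v|,r_v)\ \le\ \frac12\sum_{v\text{ Steiner}}\big(1+r_v^2+M_v^2-z_v^2\big).$$

The last step uses $x\le(1+x^2)/2$ and $\max(M_v^2,r_v^2)=r_v^2+M_v^2-z_v^2$. On expanding each $M_v^2$, the squares $z_v^2$ of Steiner nodes cancel, and the tips contribute $z_i^2=r_i^2$. The left side has expectation $\sum_e r_e^2$. Rearranging,

$$\sum_er_e^2\le N+\sum_{v\text{ Steiner}}\ \sum_{u\ne u'\text{ children of }v}\mathbb E[z_uz_{u'}].$$

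Let $T_u=\sum r_iY_i$, summed over the tips at or below $u$. Both the clipping map and the identity minus the clipping map are odd and nondecreasing. By induction, $z_u$ and $T_u-z_u$ are odd nondecreasing functions of $Y$. They have mean zero because $Y$ and $-Y$ have the same law. The first fact above gives

$$\mathbb E[T_uT_{u'}]-\mathbb E[z_uz_{u'}]=\mathbb E[(T_u-z_u)T_{u'}]+\mathbb E[z_u(T_{u'}-z_{u'})]\ge0.$$

Each ordered pair of distinct tips occurs in exactly one product $T_uT_{u'}$, which finishes the proof. □

**Lemma 4.** *Let $\theta<1$. For a tree in $\mathcal T(\theta,a)$ with $m$ tips and any set $K$ of at least two tips,*

$$\sqrt{\lambda(K)-1}\le\frac a{\sqrt{1-\theta^2}}+\sum_{k\ge0}\theta^k\sqrt{\mu_k},\qquad \mu_k=\min\Big\{2^{k+1}a^2,\ ma^2,\ \sqrt{2^{k+1}B(K)}\Big\}.$$

*Proof.* Root $\tau^*$ at an internal node, and consider only the internal nodes $v$ with a descendant in $K$. Write $c_{vi}$ for the product of fidelities from $v$ to $i$. Let $x\ge0$ be a unit eigenvector for $\lambda(K)$, and let $X_v=\sum x_ic_{vi}$, summed over the $i\in K$ below $v$. Grouping pairs by their most recent common ancestor,

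$$\lambda(K)-1=\sum_{i\ne j}x_ix_jc_{ij}\le\sum_vX_v^2.$$

The *representative* $i(v)$ is the tip of $K$ below $v$ with the largest $c_{vi}$, with ties broken by smallest index. The nodes represented by a tip form an initial segment, possibly empty, of its path to the root.

If $i$ does not represent the root, let $u(i)$ be the first internal node on this path that it does not represent, and put $\beta_i=c_{u(i)i}\le a$. The tips $i$ and $j=i(u(i))$ lie below different children of $u(i)$, so $c_{ij}\ge\beta_i^2$. Hence $\sum_i\beta_i^4\le B(K)$.

Each node equals $u(i)$ for at most one $i$, or at most two if it is the root. Let $K_{v,k}$ be the set of $i$ for which $u(i)$ lies exactly $k$ edges below $v$. Then $|K_{v,k}|\le\min(2^{k+1},m)$. Using $\beta_i\le a$ and the Cauchy–Schwarz inequality, we get $\sum_{i\in K_{v,k}}\beta_i^2\le\mu_k$.

Every $i\in K$ below $v$ other than $i(v)$ lies in some $K_{v,k}$, and then $c_{vi}\le\theta^k\beta_i$. Therefore

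$$X_v\le x_{i(v)}c_{v\,i(v)}+\sum_{k\ge0}\theta^k\sqrt{\mu_k}\,\Big(\sum_{i\in K_{v,k}}x_i^2\Big)^{1/2}.$$

Take $\ell^2$ norms over $v$. The first term has squared norm at most $\sum_ix_i^2\sum_{l\ge0}a^2\theta^{2l}=a^2/(1-\theta^2)$. For fixed $k$ the sets $K_{v,k}$ are disjoint, so the $k$th summand has norm at most $\theta^k\sqrt{\mu_k}$. □

### Theorems and proofs

**Proof of Theorem 1.** Take a rule that is optimal over all topologies and contract its zero-cost edges. All remaining edges have $r_e<1$, and all Steiner nodes have degree at least three. We show that there are no Steiner nodes. The tree is then a Chow–Liu tree. By Lemma 2, the optimal rules on $\tau^*$ are then optimal overall, so Lemma 1 applies in both settings.

Suppose there is a Steiner node. Let $F$ be a maximal connected set of Steiner nodes together with all their incident edges and adjacent tips. The tips of $F$ are its leaves; write $r_i$ for the value on the edge of $F$ at tip $i$. For distinct tips $i,j$ of $F$, replacing that edge by the edge $ij$ gives another labeled tree. By optimality,

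$$c_{ij}\le r_i.\tag{3}$$

*Step 1: choose a piece of bounded mass.* Define the mass of a subtree of $F$ as the sum of $r_i^2$ over its tips. If $F$ has mass less than $1/\varepsilon$, put $P=F$ and $\chi=0$.

Otherwise put $\chi=1$ and root $F$ at a Steiner node. Let $o$ be a node farthest from the root among those whose descendant subtree has mass at least $1/\varepsilon$. Each branch below $o$ has mass less than $1/\varepsilon$. Let $P$ consist of $o$ and just enough of these branches to reach mass $1/\varepsilon$.

In both cases the mass $Q$ of $P$ satisfies $Q<2/\varepsilon$ and $\chi\le\varepsilon Q$. Every edge at a Steiner node of $P$ belongs to $P$, except possibly at $o$. Let $K$ be the set of tips of $P$, and let $k=|K|$.

If $\chi=0$, we can replace $P$ by any spanning tree of $K$. If $\chi=1$, we can replace it by edges from $o$ to each tip of $K$. No edge costs more than $\log2$, so by optimality $P$ costs at most $(k-1+\chi)\log2$. Put $w_e=r_e^2(1-r_e^2)$ and $W=\sum_{e\in P}w_e$. By (2),

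$$\sum_{e\in P}(1-r_e^2)+\frac W4\le k-1+\chi.\tag{4}$$

Call an edge *inner* if both its ends are Steiner nodes. The other edges contribute $k-Q$ to the sum in (4), so

$$\sum_{e\in P\text{ inner}}(1-r_e^2)\le Q-1+\chi\le Q.\tag{5}$$

In either case $Q\ge1$, and hence $k\ge2$.

*Step 2: most edges have $r_e$ near $0$ or $1$.* By (3), $B(K)\le Q<2/\varepsilon$. The hypothesis gives $\lambda(K)\le1+\varepsilon$, and in particular $c_{ij}\le\varepsilon$ for distinct $i,j\in K$. If $P$ has $N$ Steiner nodes, it has $N+k-1$ edges, so Lemma 3 gives

$$\sum_{e\in P}(1-r_e^2)\ge k-1-\varepsilon Q.$$

Comparing with (4),

$$W\le4(\chi+\varepsilon Q)\le8\varepsilon Q.\tag{6}$$

*Step 3: find ancestors that are almost copies of a tip.* Call an edge of $P$ *strong* if $r_e^2\ge1/2$ and *weak* otherwise. A weak edge has $r_e^2\le2w_e$. The ends of a strong edge disagree with probability $(1-r_e)/2\le w_e$. Delete the weak edges from $P$, and call a resulting component a *cluster* if it contains a Steiner node.

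Tips on weak edges have total mass at most $2W$, so at least $Q-2W$ tips lie in clusters. Suppose a cluster has $j\ge2$ tips. A closed walk around it visits all of them and uses each edge twice. Any two of these tips disagree with probability at least $(1-\varepsilon)/2\ge2/5$, so $j\le5\sum w_e$, summed over the edges of the cluster. Thus at least $Q-7W$ clusters contain exactly one tip.

Call such a cluster *eligible*, unless $\chi=1$ and it contains $o$. By (6), the number of eligible clusters is at least

$$Q-7W-\chi\ge(1-57\varepsilon)Q\ge Q/2.$$

By (5) there are at most $2Q$ weak inner edges. By Cauchy–Schwarz, their values $r_e$ sum to at most $\sqrt{2Q\cdot2W}\le6\sqrt\varepsilon\,Q$. For a cluster $C$, put

$$\Omega(C)=\sum_e w_e+\sum_{e\text{ weak inner}}r_e,$$

where both sums run over edges of $P$ incident to Steiner nodes of $C$. Each edge is counted for at most two clusters, so

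$$\sum_C\Omega(C)\le2W+12\sqrt\varepsilon\,Q\le13\sqrt\varepsilon\,Q.$$

Some eligible cluster $C$ therefore has $\Omega(C)\le26\sqrt\varepsilon<\eta$, where $\eta=1/300$. Let $i$ be its tip.

*Step 4: make them exact copies.* Relabel every Steiner node of $C$ by $Y_i$. Since $C$ is eligible, only edges of $P$ change cost. Let $Z$ be the random set of Steiner nodes $v\in C$ with $f_v\ne Y_i$ under the old labels. Put

$$\pi_A=\Pr(Z=A),\qquad\Lambda=\sum_{A\ne\emptyset}\pi_A\log(1/\pi_A).$$

We have $\Pr(Z\ne\emptyset)>0$ because $r_i<1$, and $\Pr(Z\ne\emptyset)\le\eta$ by a union bound over the edges of $C$. Hence $\log(1/\pi_A)\ge1$ for $A\ne\emptyset$, and $\Lambda\ge\Pr(Z\ne\emptyset)>0$.

The edges of $C$ now cost nothing. The old cost of each was the entropy of the indicator that its ends disagree, and these indicators determine $Z$. By subadditivity of entropy, the saving is at least $\Lambda$.

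The other affected edges are the weak edges $e=vu$ with $v\in C$ and $u\notin C$. The correlation across such an edge changes by $2\,\mathbb E[\mathbf 1_{v\in Z}Y_if_u]$. Its cost is a concave function of this correlation on $[-1,1]$, with derivative $-J_e$ at the old value, where $J_e=\operatorname{artanh}r_e\le2r_e$.

Let $S_A=\sum J_eY_j$, summed over the weak edges $e$ joining a node of $A$ to a tip $j$. The values $J_e$ on the affected inner edges sum to at most $2\eta$. The total increase in cost is therefore at most

$$2\,\mathbb E|S_Z|+4\eta\Pr(Z\ne\emptyset).\tag{7}$$

For each $A$,

$$\mathbb E[S_A^2]\le\lambda(K)\sum J_e^2\le2\cdot8\sum w_e\le16\eta,$$

where the sums run over the edges in $S_A$. For $s>0$ and $\pi_A>0$, Jensen's inequality and Newman's moment bound give

$$\exp\big(s\,\mathbb E[\,|S_A|\mid Z=A]\big)\le\frac{\mathbb Ee^{s|S_A|}}{\pi_A}\le\frac{2e^{8\eta s^2}}{\pi_A}.$$

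Optimizing $s$, for $A\neq\emptyset$ we get

$$\mathbb E[\,|S_A|\mid Z=A]\le4\sqrt{2\eta\log(2/\pi_A)}\le8\sqrt\eta\,\log(1/\pi_A).$$

Since $S_\emptyset=0$, the quantity (7) is at most $(16\sqrt\eta+4\eta)\Lambda<0.94\,\Lambda$. The relabeling strictly lowers the cost, contradicting optimality. □

**Proof of Theorem 2.** For every tree in $\mathcal T(\theta,a)$ and every $K$ with $B(K)\le2/\varepsilon$, Lemma 4 gives

$$\sqrt{\lambda(K)-1}\le\frac a{\sqrt{1-\theta^2}}+\sum_{k\ge0}\theta^k\min\big\{2^{(k+1)/2}a,\ (2^{k+2}/\varepsilon)^{1/4}\big\}.$$

The right side depends only on $\theta$ and $a$. Since $2^{1/4}\theta<1$, it tends to zero as $a\to0$ by dominated convergence. Theorem 1 applies once it is at most $\sqrt\varepsilon$. □

**Proof of Theorem 3.** (i) If $\theta=1$, then $\kappa=2$, and row sums give $\lambda(K)-1\le ma^2$. If $\theta<1$, split the series in Lemma 4 at $k=\log_2m$. Because $\theta<1<\sqrt2\,\theta$, summing the two geometric series gives

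$$\sum_{k\ge0}\theta^k\sqrt{\mu_k}\le a\sum_{k\ge0}\theta^k\min(2^{k+1},m)^{1/2}=O\big(a(\sqrt2\,\theta)^{\log_2m}\big)=O\big(am^{1/\kappa}\big).$$

In both cases $\lambda(K)-1=O(a^2m^{2/\kappa})$ for every $K$, with a constant depending only on $\theta$. Theorem 1 applies when $m\le C_1a^{-\kappa}$ with $C_1$ small enough.

(ii) Join a root to three complete binary trees so that all $m=3\cdot2^{D-1}$ tips have depth $D$. Give the internal branches fidelity $\theta$ and the pendant branches fidelity $b=b_D$, where

$$b^2=\tfrac23(2\theta^2)^{-(D-1)}.$$

Then $b\to0$ as $D\to\infty$, and

$$\sqrt m\,b\,\theta^{D-1}=\sqrt2,\qquad mb^4=\tfrac43(2\theta^4)^{-(D-1)}.$$

By the greedy algorithm, a Chow–Liu tree has $m2^{-k}$ edges of correlation $b^2\theta^{2(k-1)}$ for each $1\le k<D$, and two edges of correlation $b^2\theta^{2(D-1)}$. Since $I(r)\sim r^2/2$ as $r\to0$, we have $d_{\rm CL}=(m-1)\log2-\Gamma$ with

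$$\Gamma\le\frac{mb^4}2\sum_{k\ge1}2^{-k}\theta^{4(k-1)}+o(1)=\frac{2\,(2\theta^4)^{-(D-1)}}{3(2-\theta^4)}+o(1).$$

Now let $S=m^{-1/2}\sum_iY_i$, and label every internal node of $\tau^*$ by the sign of $S$, with ties broken arbitrarily. The correlations of this label with the tips sum to $\sqrt m\,\mathbb E|S|$. By $I(r)\ge r^2/2$ and Cauchy–Schwarz, this rule costs at most $m\log2-\frac12(\mathbb E|S|)^2$. By Lemma 1, the tree yields a new ancestor if

$$\tfrac12(\mathbb E|S|)^2>\log2+\Gamma.\tag{8}$$

Suppose first that $2\theta^4>1$. Then $\Gamma\to0$. The product of $S$ and the true root state has mean $\sqrt2$, so $\mathbb E|S|\ge\sqrt2$. Thus (8) holds for large $D$.

Suppose next that $2\theta^4=1$. The right side of (8) is at most $\log2+\frac49+o(1)$, which is less than $1.138$ for large $D$. Given all true internal states, $S$ minus its conditional mean $\bar S$ is a sum of independent centered terms, each bounded by $2/\sqrt m$, with total variance $1-b^2$. By the Berry–Esseen theorem in Wasserstein distance, it converges to a standard normal variable $G$, uniformly in the conditioning. Hence

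$$\mathbb E|S|=\mathbb E\,g(\bar S)+o(1),\qquad g(x)=\mathbb E|G+x|.$$

The function $g$ is even and convex, with $g(x)\ge|x|$. From $g(0)=\sqrt{2/\pi}$ and $g''(x)=\sqrt{2/\pi}\,e^{-x^2/2}$ we also get

$$g(x)\ge\sqrt{2/\pi}\,\big(1+x^2/2-x^4/24\big),$$

so $g(2^{3/4}/3)>0.91$.

Let $\xi_1,\xi_2,\xi_3$ be the states of the children of the root. They all agree with probability $q=(1+3\theta^2)/4=0.7803\ldots$, and

$$\mathbb E[\bar S\mid\xi_1,\xi_2,\xi_3]=2^{3/4}(\xi_1+\xi_2+\xi_3)/3.$$

By Jensen's inequality,

$$\mathbb E\,g(\bar S)\ge2^{3/4}q+0.91(1-q)>1.512.$$

The left side of (8) therefore exceeds $1.14$ for large $D$, so (8) holds in this case too.

In both cases (8) holds for all $D\ge D_0(\theta)$. Take the least $D\ge D_0$ with $b_D\le a$. If $D=D_0$, then $m$ is a constant depending only on $\theta$. Otherwise $b_{D-1}>a$, which gives $2^{D-2}<a^{-\kappa}$ and $m<6a^{-\kappa}$. □

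**Proof of Theorem 4.** Compute costs under the empirical distribution of the columns. Write the three fidelities as $1-2p_1$, $1-2p_2$, $1-2p_3$, with $0<p_1\le p_2\le p_3\le1/2$. Replacing the sequence at the node by that of its first neighbor cannot lower the cost, so

$$h(p_1)+h(p_2)+h(p_3)\le h(p_1+p_2)+h(p_1+p_3).$$

By concavity, $h(p_1+p_2)-h(p_2)\le h(2p_1)-h(p_1)$ and $h(p_1+p_3)-h(p_3)\le p_1h'(p_3)$. Hence

$$2h(p_1)-h(2p_1)\le p_1\log\frac{1-p_3}{p_3}.\tag{9}$$

For $0<p\le1/4$ we have $2h(p)-h(2p)>p\log4$. Indeed, the indicators of two disjoint events of probability $p$ have joint entropy $h(2p)+p\log4$, and they are not independent. On $[1/4,1/2]$ the function $2h(p)-\log2-p\log4$ is concave and nonnegative at both ends, so the weak inequality holds there. Now (9) gives $p_3\le1/5$. Then $p_1\le1/5$, so the strict inequality applies and $p_3<1/5$. All three fidelities thus exceed $3/5$.

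For sharpness, fix a rational $0<p<1/5$ and a small rational $\delta>0$. Take three sequences that are the odd one out in proportions $\delta,\delta,p$ of the columns, and that agree elsewhere. The majority costs $2h(\delta)+h(p)$, and the best copy costs $h(2\delta)+h(p+\delta)$. The second cost exceeds the first by

$$\delta\Big(\log\frac{1-p}p-\log4\Big)+O(\delta^2),$$

which is positive for small $\delta$. As in the Example, the majority is then optimal. Its third branch has fidelity $1-2p$, which can be arbitrarily close to $3/5$. □
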